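# Sharp bias expansions for nested Monte Carlo estimation of mutual information

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Mutual information is the objective of Bayesian experimental design (Lindley, 1956) and the target of contrastive representation learning (van den Oord et al., 2018). For $\mathbf x,\mathbf y\sim p(\mathbf x,\mathbf y)$ it equals

$$I=\mathbb E_{p(\mathbf x,\mathbf y)}\left[\log\frac{p(\mathbf y|\mathbf x)}{p(\mathbf y)}\right].\tag{1}$$

We assume that $I<\infty$ and that $p(\mathbf y|\mathbf x)$ can be evaluated. Replacing $p(\mathbf y)$ by an average of $m$ likelihoods creates a bias. Foster (2021) established its $1/m$ term, with remainder $\mathcal O(m^{-3/2})$, under moment conditions on the density ratio and its logarithm.

We expand the bias to every order and find the best possible remainder for each pair of such moment conditions. Under Foster's hypotheses this gives a further term and a remainder smaller than $m^{-2}$. We also give a necessary and sufficient condition for the $1/m$ law. For Gaussian models we compute the term at which the expansion in integer powers breaks down.

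## 2 The Nested Monte Carlo estimator

Take independent samples $(\mathbf x_i,\mathbf y_i)\sim p(\mathbf x,\mathbf y)$ and $\mathbf x_{ij}\sim p(\mathbf x)$. The Nested Monte Carlo estimator (Ryan, 2003) is

$$A_{n,m}=\frac1n\sum_{i=1}^n\log\frac{p(\mathbf y_i|\mathbf x_i)}{\frac1m\sum_{j=1}^m p(\mathbf y_i|\mathbf x_{ij})}.\tag{2}$$

Write $\mathbf y=\mathbf y_1$ and

$$V=\frac{p(\mathbf y|\mathbf x_1)}{p(\mathbf y)},\qquad U_j=\frac{p(\mathbf y|\mathbf x_{1j})}{p(\mathbf y)},\qquad U=U_1,\qquad \bar U_m=\frac1m\sum_{j=1}^mU_j.$$

Then $\mathbb E[U|\mathbf y]=1$ and $\mathbb E[f(V)|\mathbf y]=\mathbb E[Uf(U)|\mathbf y]$ for $f\ge0$. Put $\chi^2=\mathbb E[U^2]-1$. The bias is

$$b_m=\mathbb E[A_{n,m}]-I=-\mathbb E[\log\bar U_m]\in[0,\infty].$$

Building on Rainforth et al. (2018), Zheng et al. (2018) and Beck et al. (2018), Foster (2021, Theorem 1) proved

$$b_m=\frac{\chi^2}{2m}+\mathcal O(m^{-3/2})\quad\text{if}\quad\mathbb E[U^{3p}]<\infty,\quad\mathbb E|\log U|^q<\infty,\quad\frac1p+\frac1q=1.\tag{3}$$

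Goda et al. (2020, Remark 2) obtain $b_m=\mathcal O(1/m)$ from $\mathbb E[U^\nu]+\mathbb E|\log U|^q<\infty$ when $(\nu-2)(q-1)\ge2$, within their standing assumptions $\nu,q>2$ and $(\nu-2)(q-2)\ge4$.

For fixed $\mathbf y$, the bias is the gap of an importance weighted variational bound. Maddison et al. (2017) reach a remainder $\mathcal O(m^{-2})$ with six moments, and Domke and Sheldon (2018) reach $o(1/m)$ with $2+\varepsilon$ moments. Both assume an inverse moment. Nowozin (2018) computes higher coefficients assuming moments of all orders. Chérief-Abdellatif et al. (2025) average the first-order term over the data under fourth-moment conditions.

To state our result, let $\kappa_j$ be the $j$th cumulant of $U$ given $\mathbf y$. With $[s^j]$ denoting coefficient extraction, set

$$a_j(\mathbf y)=\frac1j[s^j]\left(1+\sum_{i=1}^j\frac{(-1)^i\kappa_{i+1}}{(i+1)!}s^i\right)^{-j},\qquad c_j=j!\,\mathbb E[a_j(\mathbf y)].\tag{4}$$

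The first coefficients agree with the formal delta method:

$$c_1=\frac{\chi^2}2,\qquad c_2=\mathbb E\left[\frac{3\kappa_2^2}4-\frac{\kappa_3}3\right],\qquad c_3=\mathbb E\left[\frac{\kappa_4}4-2\kappa_2\kappa_3+\frac{5\kappa_2^3}2\right].$$

A further term accounts for inner samples that miss most of the posterior. Let $Q_{\mathbf y}$ be the quantile function of $U$ given $\mathbf y$, and let $L_{\mathbf y}(v)=\int_0^vQ_{\mathbf y}(u)\,du$ be its Lorenz curve. This is the least posterior mass of a randomised set with prior mass $v$. Define

$$\Lambda_m=\mathbb E\int_0^1mv^{m-1}\log^+\frac1{eL_{\mathbf y}(v)}\,dv,\qquad\ell(\mathbf y)=\mathbb E[-\log U|\mathbf y]\ge0.\tag{5}$$

Jensen's Inequality gives $\mathbb E[\ell^q]\le\mathbb E|\log U|^q$ for $q\ge1$. Sums such as $\sum_{j\le\beta}$ run over positive integers.

**Theorem 1** (Expectation of $A_{n,m}$ to every order)**.** *Suppose $\mathbb E[U^{1+\beta}]<\infty$ for some real $\beta>0$. Then $c_j$ is finite for $j\le\beta$, and*

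$$\mathbb E[A_{n,m}]=I+\sum_{j\le\beta}\frac{c_j}{m^j}+(1+o(1))\Lambda_m+o(m^{-\beta}),\tag{6}$$

*where the two sides are infinite for the same $m$. If also $\mathbb E[\ell^q]<\infty$ for some $q\in(1,\infty)$, then*

$$\mathbb E[A_{n,m}]=I+\sum_{j\le\rho}\frac{c_j}{m^j}+o(m^{-\rho}),\qquad\rho=\beta\left(1-\frac1q\right).\tag{7}$$

*Proof.* We apply Section 5 conditionally on $\mathbf y$. Let $\psi(s)=-\log\mathbb E[e^{-sU}|\mathbf y]$ and $h(t)=\log(\psi^{-1}(t)/t)$. Let $\mathcal E$ be a standard exponential variable independent of everything else, and put

$$H_m=h(\mathcal E/m),\qquad K=K_\beta(\mathbf y)=\mathbb E[V^\beta|\mathbf y]^{1/\beta}.$$

Note that $\mathbb E[K^\beta]=\mathbb E[U^{1+\beta}]<\infty$. By Lemma 8,

$$b_m=\mathbb E[\min(H_m,1)]+\Lambda_m^*,\qquad\Lambda_m^*=\mathbb E[(H_m-1)^+].\tag{8}$$

Proposition 10 gives $|a_j|\le CK^j$, so the $c_j$ are finite. It also shows that

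$$m^\beta\Big|\min(H_m,1)-\sum_{j\le\beta}a_j(\mathcal E/m)^j\Big|$$

tends to zero almost surely and is at most $C(K\mathcal E)^\beta$. By dominated convergence,

$$\mathbb E[\min(H_m,1)]=\sum_{j\le\beta}c_jm^{-j}+o(m^{-\beta}).\tag{9}$$

To prove (6), we compare $\Lambda_m^*$ with $\Lambda_m$. Put $\lambda(t)=-\log L_{\mathbf y}(e^{-t})$, so that $\Lambda_m=\mathbb E[(\lambda(\mathcal E/m)-1)^+]$. The upper bound of Lemma 9 gives $\Lambda_m^*\le\Lambda_m$.

For the other direction, Hölder's Inequality gives

$$1-L_{\mathbf y}(e^{-t})=\int_{e^{-t}}^1Q_{\mathbf y}(u)\,du\le(Kt)^{\beta/(1+\beta)}.$$

Thus $\lambda(t)>1$ forces $Kt>c$, where $c>0$ depends only on $\beta$. Fix $\varepsilon>0$. Memorylessness of $\mathcal E$, followed by Lemma 9 with $t'=\mathcal E/m$ and $t=(\mathcal E+\varepsilon)/m$, yields

$$\Lambda_m^*\ge e^{-\varepsilon}\,\mathbb E\left[\left(h\left(\tfrac{\mathcal E+\varepsilon}m\right)-1\right)^+\right]\ge e^{-\varepsilon}\Big(\Lambda_m-(1+\varepsilon^{-1})\,\mathbb E[\mathcal E\,\mathbf 1_{K\mathcal E>cm}]\Big).$$

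Here we used $t'-\log(1-t'/t)\le(1+\varepsilon^{-1})\mathcal E$. Since $K^\beta\mathcal E^{1+\beta}$ is integrable, $\eta_m=m^\beta\mathbb E[\mathcal E\mathbf 1_{K\mathcal E>cm}]$ tends to zero. Choosing $\varepsilon=\sqrt{\eta_m}$ proves (6).

For (7), Proposition 10 gives $h(t)\le1$ when $Kt\le\delta$, and Lemma 8 gives $h(t)\le\ell e^t$. So, for $m\ge2$,

$$\Lambda_m^*\le\mathbb E\left[\ell\int_{\delta/K}^\infty me^{-(m-1)t}dt\right]\le2\,\mathbb E\big[\ell e^{-\delta m/(2K)}\big].$$

For $\gamma>0$, the function $x^\gamma e^{-\delta x/2}$ is bounded on $(0,\infty)$ and vanishes at infinity. Dominated convergence therefore gives

$$\mathbb E[\ell K^\gamma]<\infty\quad\Longrightarrow\quad\Lambda_m^*=o(m^{-\gamma}).\tag{10}$$

Finally, $\mathbb E[\ell K^\rho]\le\mathbb E[\ell^q]^{1/q}\,\mathbb E[K^\beta]^{1-1/q}<\infty$. Now (7) follows from (8)–(10). □

Under the hypotheses of (3) we can take $\beta=3p-1$, which gives

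$$\mathbb E[A_{n,m}]=I+\frac{\chi^2}{2m}+\frac{c_2}{m^2}+o\big(m^{-3+1/p}\big).\tag{11}$$

The conclusion of (3) itself needs only a moment of order $1+3p/2$ in place of $3p$. Theorem 1 also covers the leave-one-out estimator (Poole et al., 2019), whose mean is $\mathbb E[A_{n,n-1}]$.

Neither (7) nor (11) can be improved, even by a factor that vanishes arbitrarily slowly.

**Theorem 2** (Optimality of the remainder)**.** *Let $\beta>0$, $q\in(1,\infty)$ and $\rho=\beta(1-1/q)$. For every positive sequence $\varepsilon_m\to0$, there is a model with $\mathbb E[U^{1+\beta}]<\infty$ and $\mathbb E|\log U|^q<\infty$ such that*

$$\limsup_{m\to\infty}\frac{b_m-\sum_{j\le\rho}c_jm^{-j}}{\varepsilon_mm^{-\rho}}=\infty.$$

*Proof.* Let $\eta=\min(\beta,\lfloor\rho\rfloor+1)-\rho>0$. Choose increasing integers $m_i\ge2$ with

$$T_i=m_i^{\beta/q}\ge2,\qquad\max(\varepsilon_{m_i},m_i^{-\eta})\le4^{-i}.$$

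On the circle $\mathbb R/\mathbb Z$, let $f_i$ be the density that equals $e^{-T_i}$ outside an arc of length $1/m_i$ and is constant on the arc. That constant lies in $[1,m_i]$. Put $f_0=1$.

Let $\mathbf x$ be uniform on the circle. Independently draw a label $M\ge0$ with $\mathbb P(M=i)=2^{-i}m_i^{-\beta}$ for $i\ge1$, and then $z\sim f_M$. Set $\mathbf y=(M,\mathbf x+z)$. Given $\mathbf y$, the ratio $U$ is $f_M$ evaluated at a uniform point. Hence

$$\mathbb E[U^{1+\beta}]\le1+\sum_{i\ge1}2^{-i},\qquad\mathbb E|\log U|^q\le\sum_{i\ge1}2^{-i}\big(1+m_i^{-\beta}(\log m_i)^q\big)<\infty.$$

On $\{M=i\}$ we have $L_{\mathbf y}(v)\le e^{-T_i}$ for $v\le1-1/m_i$. It follows that

$$\Lambda_{m_i}\ge2^{-i}m_i^{-\beta}(1-1/m_i)^{m_i}(T_i-1)\ge2^{-i-3}m_i^{-\rho}.$$

By (6), the numerator in the theorem is $(1+o(1))\Lambda_m+\mathcal O(m^{-\rho-\eta})$. For large $i$, the ratio at $m=m_i$ is therefore at least $2^{i-4}-\mathcal O(1)$. □

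For $\nu,q>1$, the conditions $\mathbb E[U^\nu]<\infty$ and $\mathbb E|\log U|^q<\infty$ thus guarantee a bias $\mathcal O(1/m)$ exactly when $(\nu-2)(q-1)\ge1$. At first order, we can also decide the question for each individual model.

**Corollary 3** (Characterisation of the $1/m$ law)**.** *We have $b_m=\mathcal O(1/m)$ if and only if $\chi^2<\infty$ and $\Lambda_m=\mathcal O(1/m)$. In that case, $mb_m\to\chi^2/2$ if and only if $m\Lambda_m\to0$.*

*Proof.* By (6) with $\beta=1$, it suffices to show that $\liminf mb_m\ge\chi^2/2$ even when $\chi^2=\infty$. Since $\psi^{-1}(t)\ge t$ and $s/\psi(s)$ is nondecreasing,

$$h(t)\ge\log\frac t{\psi(t)}\ge\frac{t-\psi(t)}t=\frac1t\log\Big(1+\mathbb E\big[e^{-t(U-1)}-1+t(U-1)\,\big|\,\mathbf y\big]\Big).$$

The conditional expectation has a nonnegative integrand and tends to zero with $t$. Fatou's Lemma gives $\liminf_{t\to0}h(t)/t\ge\mathrm{Var}[U|\mathbf y]/2$. A second application, to $mb_m=\mathbb E[mh(\mathcal E/m)]$, finishes the proof. □

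The same method expands the variance. Put $J=\log V+\log\mathcal E$ and $X_j=a_j(\mathbf y)\mathcal E^j$.

**Theorem 4** (Variance of $A_{n,m}$ to every order)**.** *Suppose $\mathbb E[U^{1+\beta}]<\infty$ and $\mathbb E[\ell^{2q}]<\infty$, where $\beta>0$ and $q\in(1,\infty)$. With $\rho=\beta(1-1/q)$,*

$$n\,\mathrm{Var}[A_{n,m}]=\mathrm{Var}[\log V]+\sum_{j\le\rho}\frac1{m^j}\left(2\,\mathrm{Cov}[J,X_j]+\sum_{i=1}^{j-1}\mathrm{Cov}[X_i,X_{j-i}]\right)+o(m^{-\rho}).$$

*Proof.* All moments of $J$ are finite, because $\mathbb E[V^\beta]<\infty$ and $\mathbb E[1/V]\le1$. For $m\ge4$, Lemma 8 gives $H_m\le\ell e^{\mathcal E/4}\in L^2$. It also shows that $A_{1,m}+\log\mathcal E$ has the law of $J+H_m$. Taking variances and cancelling $\mathrm{Var}[\log\mathcal E]$,

$$n\,\mathrm{Var}[A_{n,m}]=\mathrm{Var}[\log V]+2\,\mathrm{Cov}[J,H_m]+\mathrm{Var}[H_m].\tag{12}$$

By Proposition 10, $H_m=\sum_{j\le\rho}X_jm^{-j}+o(m^{-\rho})$ almost surely. Multiplying out gives almost sure expansions of $JH_m$ and $H_m^2$ to the same order.

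To integrate these, put $\tau=K\mathcal E/m$, so that $|X_j|m^{-j}\le C\tau^j$. If $\tau\le\delta$, the remainders for $H_m$ and $H_m^2$ are at most $C\tau^\rho$ by Proposition 10. If $\tau>\delta$, we use $H_m\le\ell e^{\mathcal E/4}$ and $\tau^j\le C\tau^\rho$ for $0\le j\le\rho$. In both cases, each of the three remainders, multiplied by $m^\rho$, is bounded by

$$C\big(1+J^2+\ell^2e^{\mathcal E/2}\big)(K\mathcal E)^\rho.$$

This is integrable by Hölder's Inequality and the independence of $\mathcal E$ and $\mathbf y$. Apply dominated convergence and substitute into (12). □

Foster (2021, Theorem 2) found the $j=1$ term, with remainder $\mathcal O(m^{-3/2})$. Under the same hypotheses, Theorem 4 adds the $j=2$ term and has remainder $o(m^{-3+1/p})$.

## 3 Power tails and Gaussian models

When $V$ has a power tail, only finitely many of its integer moments exist. We now identify the term that follows the corresponding coefficients.

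We use three classical facts about a variable $X\ge0$ whose tail is regularly varying with index $-\alpha<0$ (Breiman, 1965; Bingham et al., 1987, Sections 1.5–1.6).

- *Breiman's Lemma.* If $Y\ge0$ is independent of $X$ and has a finite moment of order above $\alpha$, then $\mathbb P(XY>x)\sim\mathbb E[Y^\alpha]\,\mathbb P(X>x)$.
- *Potter's bound.* For each $\varepsilon>0$ there is $x_0$ such that $\mathbb P(X>mx)\le2\max(x^{-\alpha-\varepsilon},x^{-\alpha+\varepsilon})\,\mathbb P(X>m)$ whenever $m,mx\ge x_0$.
- *Karamata's Theorem.* Both $\mathbb E[(X/m)^\gamma\mathbf 1_{X\le m}]$ for $\gamma>\alpha$ and $\mathbb E[(X/m)^\gamma\mathbf 1_{X>m}]$ for $\gamma<\alpha$ are $\mathcal O(\mathbb P(X>m))$. Also, $\mathbb P(X>m)=o(\mathbb E[\min(X/m,1)^\alpha])$.

**Theorem 5** (The term after the power series)**.** *Suppose $\mathbb P(V>v)$ is regularly varying with index $-\alpha<0$ and $\ell$ has moments of all orders. Suppose that for each $\beta\in(0,\alpha)$, the variable $K_\beta(\mathbf y)$ has a finite moment of some order above $\alpha$. Then*

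$$b_m-\sum_{j<\alpha}\frac{c_j}{m^j}\sim\begin{cases}\dfrac{\pi\alpha}{(1+\alpha)\sin\pi\alpha}\,\mathbb P(V>m)&\text{if }\alpha\notin\mathbb N,\\[3mm]\dfrac{(-1)^{\alpha-1}}{1+\alpha}\,\mathbb E[\min(V/m,1)^\alpha]&\text{if }\alpha\in\mathbb N\text{ and }\mathbb E[V^\alpha]=\infty.\end{cases}$$

*Proof.* Put $k=\lceil\alpha\rceil-1$ and choose $\max(k,\alpha/2)<\beta<\alpha$. The exponent $\theta=\min(2\beta,k+1)$ of Proposition 10 exceeds $\alpha$ in the first case and equals $\alpha$ in the second. By the hypotheses and Hölder's Inequality, $\mathbb E[(1+\ell)K_\beta^\gamma]<\infty$ for some $\gamma>\alpha$.

Let $\theta'=\min(\theta,\gamma)$. The right side of (18) is at most $C(K_\beta t)^{\theta'}$. Combining this with (8), (10) and (17) gives

$$b_m=\sum_{j\le k}\frac{c_j}{m^j}+(-1)^k\,\mathbb E[F(W/m)]+\mathcal O(m^{-\theta'}),\qquad F(x)=\frac{x^{k+1}}{1+x}.\tag{13}$$

Here $W$ is $V$ multiplied by an independent uniform variable on $(0,1)$. By Breiman's Lemma, $\mathbb P(W>m)\sim\mathbb P(V>m)/(1+\alpha)$.

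If $\alpha\notin\mathbb N$, write $\mathbb E[F(W/m)]=\int_0^\infty F'(x)\mathbb P(W>mx)\,dx$. Take Potter's bound with $\varepsilon<\min(\alpha-k,k+1-\alpha)$. The range $x<x_0/m$ contributes $\mathcal O(m^{-k-1})$. On the rest, the bound $0\le F'(x)\le(k+1)x^k/(1+x)$ allows dominated convergence. Thus

$$\frac{\mathbb E[F(W/m)]}{\mathbb P(W>m)}\to\int_0^\infty F'(x)x^{-\alpha}dx=\alpha\int_0^\infty\frac{x^{k-\alpha}}{1+x}dx=\frac{(-1)^k\pi\alpha}{\sin\pi\alpha}.$$

The error in (13) is negligible because $\theta'>\alpha$.

If $\alpha=k+1$, then $|F(x)-\min(x,1)^\alpha|\le\min(x^{\alpha+1},x^{\alpha-1})$. Karamata's Theorem gives

$$\mathbb E[F(W/m)]\sim\mathbb E[\min(W/m,1)^\alpha]=\frac\alpha{m^\alpha}\int_0^mw^{\alpha-1}\mathbb P(W>w)\,dw.$$

The integral diverges as $m\to\infty$. We may therefore replace the tail of $W$ by its asymptotic equivalent, and the error $\mathcal O(m^{-\alpha})$ in (13) is negligible. □

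For a single weight distribution of infinite variance, non-integer powers in the bias were discussed by Zuckerman and Woolf (2004). In the nested problem they already occur in the linear Gaussian model, although there all conditional moments of $U$ are finite.

**Theorem 6** (Expectation in Gaussian models)**.** *Let $(\mathbf x,\mathbf y)$ be a nondegenerate Gaussian vector whose nonzero canonical correlations are $r_1\ge r_2\ge\cdots$. Suppose the largest, $r\in(0,1)$, has multiplicity $d$. Put*

$$\alpha=\frac1r,\qquad C_*=2^{-d/2}e^{\alpha I}\prod_{i>d}(1-\alpha^2r_i^2)^{-1/2}.$$

*Then*

$$b_m-\sum_{j<\alpha}\frac{c_j}{m^j}\sim\frac{C_*}{(1+\alpha)m^\alpha}\times\begin{cases}\dfrac{\pi\alpha}{\sin\pi\alpha}\,\dfrac{(\alpha\log m)^{d/2-1}}{\Gamma(d/2)}&\text{if }\alpha\notin\mathbb N,\\[3mm](-1)^{\alpha-1}\dfrac{(\alpha\log m)^{d/2}}{\Gamma(d/2+1)}&\text{if }\alpha\in\mathbb N.\end{cases}$$

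*Proof.* In canonical coordinates, the density ratio factorises over independent standard normal pairs $(x_i,y_i)$ with correlations $r_i$. The variables $\xi_i^\pm=(x_i\pm y_i)/\sqrt{2(1\pm r_i)}$ are independent standard normals. Substitution gives the known representation (see Huffmann and Mittelbach, 2022)

$$\log V=I+\sum_i\frac{r_i}2\big((\xi_i^+)^2-(\xi_i^-)^2\big).$$

Thus $V^\alpha=e^ZY$, where $Z=\frac12\sum_{i\le d}(\xi_i^+)^2$ has the Gamma$(d/2,1)$ law. The factor $Y$ is independent of $Z$, has mean $C_*$, and has a finite moment of order above one. By Breiman's Lemma,

$$\mathbb P(V>v)\sim\frac{C_*(\alpha\log v)^{d/2-1}}{\Gamma(d/2)\,v^\alpha},\qquad\text{and so}\qquad\mathbb E[\min(V,m)^\alpha]\sim\frac{C_*(\alpha\log m)^{d/2}}{\Gamma(d/2+1)}.$$

It remains to check the other hypotheses of Theorem 5. Given $\mathbf y$, the coordinate $x_i$ has law $\mathcal N(r_iy_i,1-r_i^2)$. So $\ell$ is a quadratic polynomial in $\mathbf y$ and has all moments. A Gaussian integral gives

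$$K_\beta(\mathbf y)=\text{const}\cdot\exp\left(\sum_i\frac{(1+\beta)r_i^2y_i^2}{2(1+\beta r_i^2)}\right).$$

This has finite moments of every positive order below

$$\frac{\alpha^2+\beta}{1+\beta}=\alpha+\frac{(\alpha-1)(\alpha-\beta)}{1+\beta},$$

which exceeds $\alpha$ when $\beta<\alpha$. □

For a scalar pair with correlation $r\in(0,1)$, the hypotheses of (3) hold only when $r<1/2$. Theorem 6 shows that $b_m\sim r^2/(2(1-r^2)m)$ for every $r$. The error after this term is $\mathcal O(m^{-3/2})$ if and only if $r\le2/3$, and it is $\mathcal O(m^{-2})$ if and only if $r<1/2$.

## 4 Prior Contrastive Estimation

Including the outer sample in the denominator gives the estimator of Foster et al. (2020),

$$B_{n,m}=\frac1n\sum_{i=1}^n\log\frac{p(\mathbf y_i|\mathbf x_i)}{\frac1{m+1}\big(p(\mathbf y_i|\mathbf x_i)+\sum_{j=1}^mp(\mathbf y_i|\mathbf x_{ij})\big)}.$$

Foster (2021, Theorem 4) expands its mean to first order under the hypotheses of (3). No logarithmic moment is needed, at any order. Define $\tilde a_j=[t^j]\big(1-\exp(-\sum_{i\le j}a_it^i)\big)$, so that $\tilde a_1=\kappa_2/2$ and $\tilde a_2=\kappa_2^2/4-\kappa_3/6$.

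**Theorem 7** (Expectation of $B_{n,m}$ to every order)**.** *If $\mathbb E[U^{1+\beta}]<\infty$ for some $\beta>0$, then*

$$\mathbb E[B_{n,m}]=I-\sum_{j\le\beta}\frac{(j-1)!\,\mathbb E[\tilde a_j]}{(m+1)^j}+o(m^{-\beta}).$$

*Proof.* Put $N=m+1$. The relation between $V$ and $U$, together with symmetry, gives $I-\mathbb E[B_{n,m}]=\mathbb E[\bar U_N\log\bar U_N]$. We use Frullani's formula

$$u\log u=\int_0^\infty u\,(e^{-Ns}-e^{-Nsu})\,\frac{ds}s.$$

Its integrand has constant sign for each $u$, and $\bar U_N\log\bar U_N$ is integrable. By Fubini's Theorem,

$$\mathbb E[\bar U_N\log\bar U_N|\mathbf y]=\lim_{\varepsilon\to0}\int_\varepsilon^\infty\big(e^{-Ns}-\psi'(s)e^{-N\psi(s)}\big)\frac{ds}s=\int_0^\infty e^{-Nt}\big(1-e^{-h(t)}\big)\frac{dt}t.$$

The last step substitutes $t=\psi(s)$ in the second term. The change of lower limit costs at most $\log(\varepsilon/\psi(\varepsilon))\to0$. Hence $I-\mathbb E[B_{n,m}]=\mathbb E[(1-e^{-H_N})/\mathcal E]$.

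By Proposition 10, $|\tilde a_j|\le CK^j$, and $1-e^{-h(t)}-\sum_{j\le\beta}\tilde a_jt^j$ is $o(t^\beta)$ as $t\to0$. Its modulus is at most $C(Kt)^\beta$ for $Kt\le\delta$. The same bound holds for $Kt>\delta$, because $0\le1-e^{-h}\le1$. Dominated convergence, with dominating variable $CK^\beta\mathcal E^{\beta-1}$, completes the proof. □

## 5 A Laplace transform method for the logarithm

Here $U,U_1,U_2,\dots$ are arbitrary i.i.d. nonnegative variables of mean one. We let $V$ have the size-biased law of $U$, and $\mathcal E$ is an independent standard exponential variable.

Laplace transforms have been used for logarithms of sums by Merhav and Sason (2020), and for ratios of sample means by Daudel and Roueff (2024). The distributional identity below is the frailty construction of Marshall and Olkin (1988). What the nested problem needs in addition is an expansion that is uniform over the law of $U$.

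The function $\psi(s)=-\log\mathbb E[e^{-sU}]$ is continuous, concave and strictly increasing, with $\psi(0)=0$ and $\psi'(0)=1$. Set $\psi^{-1}(t)=\infty$ for $t\ge\sup\psi$. Then

$$h(t)=\log\frac{\psi^{-1}(t)}t\in[0,\infty]\tag{14}$$

is nondecreasing on $(0,\infty)$.

**Lemma 8** (Exact representation)**.** *The variables $\log\mathcal E-\log\bar U_m$ and $\log\mathcal E+h(\mathcal E/m)$ have the same law. Consequently $-\mathbb E[\log\bar U_m]=\mathbb E[h(\mathcal E/m)]$, and $h(t)\le\ell e^t$ with $\ell=-\mathbb E[\log U]$.*

*Proof.* For $s>0$,

$$\mathbb P\left(\frac{\mathcal E}{m\bar U_m}>s\right)=e^{-m\psi(s)}=\mathbb P\big(\psi^{-1}(\mathcal E/m)>s\big).$$

Multiply both variables by $m$ and take logarithms. Since $\log\mathcal E$ is integrable, the identity for the means follows. Taking $m=1$ gives $\ell=\mathbb E[h(\mathcal E)]\ge e^{-t}h(t)$. □

**Lemma 9** (Comparison with the Lorenz curve)**.** *Let $Q$ be the quantile function of $U$. Put $L(v)=\int_0^vQ(u)\,du$ and $\lambda(t)=-\log L(e^{-t})$. For $0<t'<t$,*

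$$\lambda(t')-t'+\log(1-t'/t)\le h(t)\le\lambda(t).\tag{15}$$

*Proof.* For the upper bound, put $v=e^{-t}$. We may assume $L(v)>0$, so that $Q(v)>0$. Let $s=(1-v)/L(v)$ and $z=sQ(v)$. By concavity,

$$1-e^{-sU}\ge(1-e^{-z})\frac{\min(U,Q(v))}{Q(v)}.$$

We have $\mathbb E[\min(U,Q(v))]=L(v)+(1-v)Q(v)$ and $e^{-z}\le1/(1+z)$. Therefore

$$1-e^{-\psi(s)}\ge(1-v)(1-e^{-z})(1+1/z)\ge1-v.$$

Thus $\psi^{-1}(t)\le s\le t/L(v)$.

For the lower bound, Jensen's Inequality gives, for every $s>0$,

$$e^{-\psi(s)}\ge\int_0^{e^{-t'}}e^{-sQ(u)}du\ge\exp\big(-t'-se^{t'-\lambda(t')}\big).$$

If $h(t)<\infty$, put $s=\psi^{-1}(t)$ and rearrange. Otherwise there is nothing to prove. □

Now fix $\beta>0$ and suppose $K=\mathbb E[V^\beta]^{1/\beta}$ is finite. Since $K^\beta=\mathbb E[U^{1+\beta}]$, we have $K\ge1$. Put $k=\lfloor\beta\rfloor$ and $\theta=\min(2\beta,k+1)>\beta$. Taylor's formula reads

$$e^{-x}=\sum_{j=0}^k\frac{(-x)^j}{j!}-(-1)^k\omega(x),\qquad\omega(x)=\frac1{k!}\int_0^x(x-z)^ke^{-z}dz.\tag{16}$$

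The function $\omega$ increases, $\omega(x)/x^{k+1}$ decreases, and $0\le\omega(x)\le\min(x^k,x^{k+1})\le x^\beta$.

Let $W$ be $V$ multiplied by an independent uniform variable on $(0,1)$, and put $R(t)=\mathbb E[\omega(tW)]$. Then $0\le R(t)\le(Kt)^\beta$, and dominated convergence gives $R(t)=o(t^\beta)$ as $t\to0$. Evaluating (16) at $x\mathcal E$ and taking expectations gives $\mathbb E[\omega(x\mathcal E)]=x^{k+1}/(1+x)$. Hence

$$\mathbb E[R(\mathcal E/m)]=\mathbb E\left[\frac{(W/m)^{k+1}}{1+W/m}\right].\tag{17}$$

**Proposition 10** (Uniform expansion)**.** *There are constants $\delta,C>0$, depending only on $\beta$, such that the following hold. The coefficients (4) satisfy $|a_j|\le CK^j$ for $j\le k$. We have $h(t)\le1$ whenever $Kt\le\delta$. For every $t>0$,*

$$\Big|\min(h(t),1)-\sum_{j\le k}a_jt^j-(-1)^kR(t)\Big|\le C\min\big((Kt)^\beta,(Kt)^\theta\big).\tag{18}$$

*In particular, $|\min(h(t),1)-\sum_{j\le k}a_jt^j|$ is at most $(C+1)(Kt)^\beta$, and it is $o(t^\beta)$ as $t\to0$.*

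*Proof.* All implied constants depend only on $\beta$, and we shrink $\delta$ as needed.

We first expand $\psi$. Let $g(s)=(1-\mathbb E[e^{-sU}])/s=\mathbb E[e^{-sW}]\in(0,1]$. By (16), $g=G-(-1)^kR$, where $G$ is a polynomial of degree $k$ whose $j$th coefficient has modulus at most $K^j$. For $Ks\le1/2$,

$$\frac{\psi(s)}s=\sum_{i\ge0}\frac{s^ig(s)^{i+1}}{i+1}.$$

The terms with $i>k$ sum to $\mathcal O(s^{k+1})$. Replacing $g$ by $G$ in the terms with $1\le i\le k$ costs $\mathcal O(sR(s))=\mathcal O((Ks)^{k+1})$. Since $K\ge1$, the resulting polynomial has $j$th coefficient $\mathcal O(K^j)$. Let $D$ be its truncation at degree $k$. Then

$$\frac{\psi(s)}s=D(s)-(-1)^kR(s)+\mathcal O\big((Ks)^{k+1}\big).\tag{19}$$

As $R(s)=o(s^k)$, uniqueness of Taylor coefficients gives $D(s)=1+\sum_{i=1}^k(-1)^i\kappa_{i+1}s^i/(i+1)!$.

Next let $Kt\le\delta$ and $\mu=\min(1,\beta)$. Equation (19) gives $\psi(s)/s=1+\mathcal O((Ks)^\mu)$, so $\psi(2t)\ge t$. Writing $h=h(t)$, we deduce that $s=te^h$ lies in $[t,2t]$. Hence $h\le\log2$ and $h=-\log(\psi(s)/s)=\mathcal O((Kt)^\mu)$. The monotonicity properties of $\omega$ give

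$$0\le R(te^h)-R(t)\le(e^{(k+1)h}-1)R(t)=\mathcal O\big((Kt)^{\beta+\mu}\big).$$

Take logarithms in (19). Linearising in $R(s)$ costs $\mathcal O(KsR(s)+R(s)^2)$. Since $\beta+\mu\ge\theta$, we obtain

$$h=\Phi_t(h)+(-1)^kR(t)+\mathcal O\big((Kt)^\theta\big),\qquad\Phi_t(z)=-\log D(te^z).\tag{20}$$

For complex $|t|\le2\delta/K$ and $|z|\le1$, the function $\Phi_t(z)$ is analytic and satisfies $|\Phi_t(z)|+|\Phi_t'(z)|\le CK|t|\le1/2$. So $\Phi_t$ is a contraction of the closed unit disc. Its fixed point $h_0(t)$ is a uniform limit of analytic iterates, and hence is analytic in $t$, with $|h_0|\le1$ and $h_0(0)=0$.

For real $0<t\le\delta/K$, subtract $h_0=\Phi_t(h_0)$ from (20). The Lipschitz bound $1/2$ gives $h-h_0=\mathcal O((Kt)^\beta)$. The sharper bound $CKt$ then gives

$$h(t)=h_0(t)+(-1)^kR(t)+\mathcal O\big((Kt)^\theta\big).$$

By Cauchy's estimates, the $j$th Taylor coefficient of $h_0$ has modulus at most $(K/2\delta)^j$. Truncating $h_0$ at degree $k$ therefore costs $\mathcal O((Kt)^{k+1})$.

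To identify the coefficients, note that $s(t)=te^{h_0(t)}$ solves $s=t\phi(s)$ with $\phi=1/D$. The Lagrange Inversion Formula states that $[t^j]f(s(t))=j^{-1}[s^{j-1}]f'(s)\phi(s)^j$ for $f$ analytic at zero. With $f=\log\phi$ and $1\le j\le k$, it gives

$$[t^j]h_0=\frac1{j^2}[s^{j-1}](\phi^j)'=\frac1j[s^j]D^{-j}=a_j.$$

This proves the bound on $a_j$, and proves (18) for $Kt\le\delta$. For $Kt>\delta$, each term on the left of (18) is $\mathcal O((Kt)^\beta)$, and $(Kt)^\beta\le\delta^{\beta-\theta}(Kt)^\theta$. □
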